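# On the need for safeguarding in nonquadratic augmented Lagrangian methods for mathematical programming with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Luo, Sun, Xu and Wu proved that primal–dual methods based on the Rockafellar–Wets and Mangasarian augmented Lagrangians converge to global solutions of mathematical programs with complementarity constraints (MPCC) once the multipliers are safeguarded or otherwise controlled. We ask which of these Lagrangians need such a control. The problem is assumed feasible with objective bounded below, and the relaxation problems are solved globally up to vanishing errors. To each Lagrangian we attach a number $\tau\in[0,\infty]$; for the Mangasarian class it is a limit, which is assumed to exist. The safeguard can be deleted for every penalty growth factor if $\tau\le1$, and for all large factors if $\tau<\infty$. Both conditions are necessary if equality constraints are allowed and, for the Rockafellar–Wets class, the augmenting functions are generated by one even scalar function. In that setting we also find all admissible nondecreasing penalty sequences for Rockafellar–Wets Lagrangians with $\tau<1$ and for Mangasarian Lagrangians of power $p\le2$. Polynomial growth can suffice. For powers $p>2$ in either class, the unsafeguarded adaptive method can fail however large the penalty increases are, while the prescribed penalties $\exp(b^k)$ guarantee convergence exactly when $b>p-1$.

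**Keywords** Mathematical program with complementarity constraints · Nonquadratic augmented Lagrangians · Safeguarding · Penalty parameter · Convergence to global solution

## 1 Introduction

We study the mathematical program with complementarity constraints (MPCC)

$$\begin{aligned}\min\ & f(x)\\ \text{s.t.}\ & G_i(x)\ge0,\ H_i(x)\ge0,\ G_i(x)H_i(x)=0,\quad i=1,\dots,m_1,\\ & g(x)\le0,\quad h(x)=0,\quad x\in X.\end{aligned}$$

Here $X\subseteq\mathbb R^N$ is closed, $g$ and $h$ have $m_2$ and $m_3$ components, and all functions are continuous.

An NCP function turns the complementarity constraints into equations, so that augmented Lagrangian methods can be applied. Suppose that the relaxation problems are solved globally, the penalty parameter tends to infinity and the multipliers stay bounded. Then every limit point is a global solution [2, Proposition 2.1]. Boundedness is hard to justify for MPCC, where the usual constraint qualifications fail [11].

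Luo, Sun, Xu and Wu [10] avoided this hypothesis for the augmented Lagrangians of Rockafellar and Wets [15] and of Mangasarian [12]. They modified the basic method in four ways: by safeguarding as in [1], by conditional multiplier updating as in [5], by computing the penalty parameter from the multipliers, and by normalizing the multipliers. Related results for nonlinear programs are in [4,9,16]. More recently, Dolgopolik [6] reduced the convergence of general primal–dual methods to conditions that must be checked on the generated sequences. Birgin, De Marchi and Mehlitz [3] showed, for the quadratic Lagrangian, that the safeguarding set may grow like $o(\sqrt c)$ with the penalty parameter $c$.

Less is known without such modifications. For the quadratic Lagrangian, Kanzow and Steck [8] gave an example of failure when the subproblems are not solved globally. Grapiglia and Yuan [7] bounded the growth of the multipliers by comparison with a feasible point and obtained approximate KKT points. Nonquadratic powers, with a different multiplier update, were analyzed for convex problems in [13].

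The purpose of this paper is to decide for which Lagrangians of the two classes the modifications are needed. We assume that MPCC is feasible, that $f$ is bounded below on $X$, and that the relaxation problems are solved globally up to vanishing errors. Our necessity statements also use a structural hypothesis (Assumption 2). The results are as follows.

1. The number $\tau$ in (4), when it is defined, decides whether the safeguarding step can be deleted from [10, Theorems 2 and 3]. This is possible for every penalty growth factor if and only if $\tau\le1$, and for some factor if and only if $\tau<\infty$. The quadratic Lagrangian lies on the boundary $\tau=1$.
2. For Rockafellar–Wets Lagrangians with $\tau<1$ and Mangasarian Lagrangians of power $p\le2$, we give a necessary and sufficient condition on the penalty increases. It involves neither the multipliers nor the problem data. For the augmenting function $\|z\|+\|z\|^2$, it is enough to add one to the penalty parameter after each unsuccessful iteration.
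3. For powers $p>2$ in either class, no choice of increases makes the unsafeguarded adaptive method converge on all problems. Prescribed penalty sequences can do so, and we characterize the nondecreasing ones that do.

Section 2 recalls the two classes of Lagrangians, and Sect. 3 states the algorithm and the basic estimates. The three results are proved in Sects. 4, 5 and 6, respectively. Section 7 contains concluding remarks.

## 2 The two classes of augmented Lagrangian functions

Let $\phi$ be a continuous NCP function, so that $\phi(a,b)=0$ exactly when $a\ge0$, $b\ge0$ and $ab=0$. Put
$$\Phi_i(x)=\phi(G_i(x),H_i(x)),\qquad F=(\Phi,g,h),\qquad m=m_1+m_2+m_3\ge1.$$
For $y\in\mathbb R^m$, let $[y]$ be obtained by replacing the $m_2$ middle components of $y$ by their positive parts. A point $x\in X$ is feasible exactly when $V(x):=\|[F(x)]\|$ vanishes. All norms are Euclidean, and all multipliers are collected in one vector $w\in\mathbb R^m$.

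The Rockafellar–Wets augmented Lagrangian is
$$L_1(x,w,c)=f(x)+\min\{-w^Tu+c\sigma(u)\mid u=(\Phi(x),z,h(x)),\ g(x)+z\le0\},\tag{1}$$
where $\sigma(u)=\sigma_1(u_1)+\sigma_2(u_2)+\sigma_3(u_3)$. As in [10], each $\sigma_i:\mathbb R^{m_i}\to\mathbb R$ satisfies:

- (A1) $\sigma_i$ is strictly convex;
- (A2) $\sigma_i(0)=0$, and $0$ is its unique minimizer;
- (A3) $\sigma_i(z)/\|z\|\to\infty$ as $\|z\|\to\infty$.

The Mangasarian augmented Lagrangian is
$$L_2(x,w,c)=f(x)+\frac{\Theta(v)-\Theta(w)}c,\qquad v=[w+cF(x)],\qquad \Theta(y)=\sum_{i=1}^m\theta(y_i),\tag{2}$$
where $\theta:\mathbb R\to\mathbb R$ satisfies:

- (B1) $\theta$ is continuously differentiable and strictly convex;
- (B2) $\theta(0)=\theta'(0)=0$, and $\theta'$ is onto;
- (B3) $\theta(s)/|s|\to\infty$ as $|s|\to\infty$.

These conditions are in force throughout. The multipliers in [10] move in the direction
$$d=-u\quad\text{for }L_1,\qquad d=\frac{\nabla\Theta(v)-\nabla\Theta(w)}c\quad\text{for }L_2,\tag{3}$$
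where $u$ is the minimizer in (1). We define
$$\tau=\sup_{u\ne0}\frac{\|u\|^2}{2\sigma(u)}\quad\text{for }L_1,\qquad \tau=\lim_{|s|\to\infty}\frac{\theta'(s)^2}{2\theta(s)}\quad\text{for }L_2,\tag{4}$$
provided that the limit exists in $[0,\infty]$.

For $L_1$, finiteness of $\tau$ is condition (A3′) of [10]. If $\sigma_i(z)=\|z\|^p$, then $\tau=1/2$ for $p=2$ and $\tau=\infty$ otherwise. If $\sigma_i(z)=\|z\|^p+\|z\|^2$ with $p\ge1$, then $\tau\le1/2$. We say that $L_2$ has *power* $p>1$ if $\theta(s)=|s|^p/p$. In this case $\tau$ equals $0$, $1$ or $\infty$ according as $p<2$, $p=2$ or $p>2$. The two exponential examples of $\theta$ in [10] have $\tau=\infty$.

We also need the scale function
$$r(c)=\max\{\|u\|\mid c\sigma(u)\le1\}\quad\text{for }L_1,\qquad r(c)=c^{-1/p}\quad\text{for }L_2\text{ of power }p.$$
It is positive and nonincreasing, and it tends to zero as $c\to\infty$. For $L_1$, continuity gives $c\sigma(u)\ge1$ when $\|u\|=r(c)$. By convexity,
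$$c\sigma(u)\ge\|u\|/r(c)\qquad\text{whenever }\|u\|\ge r(c).\tag{5}$$

## 3 Primal–dual scheme without safeguarding

**Algorithm 1** (Primal–dual method without safeguarding)

*Step 0.* (Initialization) Choose $w^0\in\mathbb R^m$, $\delta\in(0,1)$, tolerances $\epsilon_k\ge0$ with $\epsilon_k\to0$, and *penalty levels* $0<t_0\le t_1\le\cdots$ with $t_n\to\infty$. Set $k=n_0=0$.

*Step 1.* (Relaxation problem) Put $c_k=t_{n_k}$ and find $x^k\in X$ such that
$$L_j(x^k,w^k,c_k)\le\inf_{x\in X}L_j(x,w^k,c_k)+\epsilon_k.\tag{6}$$
Let $u^k$ or $v^k$, and $d^k$, be the corresponding vectors in (1)–(3).

*Step 2.* (Multiplier updating) Set
$$w^{k+1}=w^k+c_kd^k.\tag{7}$$

*Step 3.* (Parameter updating) Under the *adaptive rule*, set $n_{k+1}=n_k$ if $k\ge1$ and
$$\|d^k\|\le\delta\|d^{k-1}\|,\tag{8}$$
and set $n_{k+1}=n_k+1$ otherwise. Under the *prescribed rule*, always set $n_{k+1}=n_k+1$. Increase $k$ by one and return to Step 1.

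The prescribed rule gives the basic method [10, Algorithm 1]. The adaptive rule with $t_n=t_0\gamma^n$ gives [10, Algorithm 2] with its safeguarding projection deleted, apart from the convention for the first test. We call $I_n=\{k\mid n_k=n\}$ *stage* $n$. If $c_k\to\infty$, every stage is a finite nonempty interval of indices, and (8) holds at each of its indices except the last.

**Assumption 1** MPCC is feasible and $\inf_Xf>-\infty$.

Under this assumption the infimum in (6) is finite. Following [14] (see also [6]), we use the asymptotic optimal value
$$\hat f=\lim_{t\downarrow0}\ \inf\{f(x)\mid x\in X,\ V(x)\le t\}.$$
It is finite and at most the optimal value of MPCC, with equality when $X$ is compact.

We say that a run *converges* if $V(x^k)\to0$ and $f(x^k)\to\hat f$. Every limit point of a convergent run is feasible and has value $\hat f$, so it is a global optimal solution to MPCC.

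Fix $m_1,m_2,m_3$, $\phi$, the Lagrangian, $\delta$ and the rule. We call the levels $\{t_n\}$ *admissible* if every run converges, for every problem satisfying Assumption 1, every $w^0$ and all tolerances $\epsilon_k\to0$. The next assumption is needed only for necessity statements.

**Assumption 2** Either $m_3\ge1$, or $m_1\ge1$ and $\phi(a,b)=\min\{a,b\}$. For $L_1$, there is in addition an even function $\psi:\mathbb R\to\mathbb R$ such that each $\sigma_i(z)$ equals $\psi(\|z\|)$ or $\sum_l\psi(z_l)$.

Our counterexamples have one scalar constraint $h(x)=0$. If $m_3=0$, it is written as a complementarity constraint with $G_1=H_1=h$. All other constraint functions and their initial multipliers are set to zero, and those multipliers then stay zero. Under Assumption 2, the function $r$ for $L_1$ lies between its scalar counterpart $\max\{s\mid c\psi(s)\le1\}$ and $\sqrt m$ times that number.

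We now derive the basic estimates. Evaluate $L_j(\cdot,w,c)$ along points of $X$ with $V\to0$ and $f\to\hat f$. For $L_1$, use $z=-\max\{g,0\}$ in (1). For $L_2$, use that $\theta(\max\{s,0\})$ is nondecreasing in $s$ and at most $\theta(s)$. In both cases we obtain $\inf_XL_j(\cdot,w,c)\le\hat f$. Hence (6) and the definitions give
$$c_k\sigma(u^k)\le(w^k)^Tu^k+\hat f+\epsilon_k-f(x^k),\qquad V(x^k)\le\|u^k\|\tag{9}$$
for $L_1$, and
$$\Theta(v^k)\le\Theta(w^k)+c_k\big(\hat f+\epsilon_k-f(x^k)\big),\qquad V(x^k)\le\|v^k-w^k\|/c_k\tag{10}$$
for $L_2$. In the quadratic case this is essentially the comparison used in [7].

Put $\Delta_k=\max\{0,\hat f+\epsilon_k-f(x^k)\}$. By Assumption 1, $D:=\sup_k\Delta_k$ is finite. By the definition of $\hat f$, **$\Delta_k\to0$ along every subsequence on which $V(x^k)\to0$.** Below, $C$ denotes a constant that does not depend on the iteration or the stage and may change from line to line.

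**Lemma 1** *Let Assumption 1 hold.*

1. *If $\{c_k\}$ is bounded, then $\{w^k\}$ has a limit and the run converges.*
2. *For $L_1$, if $c_k\to\infty$ and $\|w^k\|r(c_k)\to0$, then the run converges.*
3. *For $L_2$, if $c_k\to\infty$, then $V(x^k)\to0$ along every subsequence on which $\Theta(w^k)/c_k$ is bounded. If moreover $\Theta(w^k)/c_k\to0$, then the run converges.*

*Proof* For convergence it suffices to show that $V(x^k)\to0$ and $\limsup f(x^k)\le\hat f$.

In part 1, $c_k$ is eventually constant and (8) eventually holds. Thus $d^k\to0$ geometrically, and $w^k\to\bar w$ for some $\bar w$. For $L_1$ we have $u^k\to0$, and (9) applies. For $L_2$ we have $\nabla\Theta(v^k)\to\nabla\Theta(\bar w)$. Since $\theta'$ is a homeomorphism, $v^k\to\bar w$, and (10) applies.

In part 2, (5) and (9) give $\|u^k\|\le\max\{1,2D\}\,r(c_k)$ as soon as $\|w^k\|r(c_k)\le1/2$. Hence $u^k\to0$ and $(w^k)^Tu^k\to0$, and (9) applies.

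In part 3, $\Theta(w^k)=O(c_k)$ implies $\Theta(v^k)=O(c_k)$ by (10). Then (B3) gives $\|v^k\|+\|w^k\|=o(c_k)$. Both claims follow from (10) and $\Theta\ge0$. □

## 4 Augmented Lagrangian method with geometric penalty updating

In this section we consider the levels $t_n=t_0\gamma^n$ with $\gamma>1$. The positive results need only that, for some $M$,
$$t_i/t_n\le M\gamma^{i-n}\qquad(0\le i\le n).\tag{11}$$
A stage may be arbitrarily long, so a bound for single iterations is not enough. The next lemma controls a whole stage. Put $e_k=1+\sqrt{c_k\Delta_k}$.

**Lemma 2** *Let Assumption 1 and (11) hold, and let $c_k\to\infty$. Suppose that numbers $P_k\ge0$ and constants $A,B\ge1$ satisfy*
$$P_{k+1}\le AP_k+Ce_k,\qquad P_{k+1}\le P_k+Bc_k\|d^k\|,\qquad c_k\|d^k\|\le BP_k+Ce_k.\tag{12}$$
*Suppose also that, for some integer $J\ge1$,*
$$K:=A\Big(A^J+\frac{B^2\delta^J}{1-\delta}\Big)<\sqrt\gamma.\tag{13}$$
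*Then $P_k=O(\sqrt{c_k})$. If $\Delta_k\to0$, then $P_k=o(\sqrt{c_k})$.*

*Proof* Let $I_n=\{k',\dots,k''\}$, $Q_n=P_{k'}$ and $E_n=\max_{k\in I_n}e_k$. The first inequality in (12) gives
$$P_k\le A^JQ_n+CE_n\qquad\text{for }k'\le k\le\min\{k'+J,k''\}.$$
For $k'\le k<k''$ we have $\|d^k\|\le\delta^{k-k'}\|d^{k'}\|$. By the other two inequalities, the iterations with $k'+J\le k<k''$ increase $P$ by a total of at most
$$\frac{B\delta^J}{1-\delta}(BQ_n+CE_n).$$
Applying the first inequality once more at $k''$, we obtain
$$P_k\le KQ_n+CE_n\qquad(k'\le k\le k''+1).$$
In particular, $Q_{n+1}\le KQ_n+CE_n$. With $\kappa=K/\sqrt\gamma<1$, condition (11) yields
$$\frac{Q_n}{\sqrt{t_n}}\le C\Big(\kappa^n+\sum_{i<n}\kappa^{n-i}\frac{E_i}{\sqrt{t_i}}\Big).$$
The sequence $E_i/\sqrt{t_i}$ is bounded, and it tends to zero if $\Delta_k\to0$. Both assertions follow. □

**Theorem 1** *Let $t_n=t_0\gamma^n$ with $\gamma>1$, and let either rule be used. For $L_2$, assume that the limit in (4) exists.*

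1. *If $\tau\le1$, the levels are admissible for every $\gamma>1$.*
2. *If $\tau<\infty$, they are admissible for every $\gamma>\gamma_0$, where $\gamma_0$ depends only on $\tau$ and $\delta$.*
3. *Under Assumption 2, they are not admissible if $\gamma<2\tau-1$.*

*Thus, under Assumption 2, every $\gamma>1$ gives admissible levels if and only if $\tau\le1$, and some $\gamma$ does if and only if $\tau<\infty$. Parts 1 and 2 hold for all levels satisfying (11).*

*Proof* We first prove parts 1 and 2. By Lemma 1 we may assume that $c_k\to\infty$. Put $\bar\tau=\max\{\tau,1\}$ and $B=3\bar\tau+3$. We claim that, for every $A>2\bar\tau-1$, (12) holds with suitable $P_k$ and $C$.

Case (i): $L_1$. Since $\sigma(u)\ge\|u\|^2/(2\bar\tau)$, (9) gives
$$\|c_ku^k-\bar\tau w^k\|^2\le\bar\tau^2\|w^k\|^2+2\bar\tau c_k\Delta_k.$$
Hence
$$c_k\|u^k\|\le2\bar\tau\|w^k\|+Ce_k,\qquad \|w^k-c_ku^k\|\le(2\bar\tau-1)\|w^k\|+Ce_k.$$
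So the claim holds with $P_k=\|w^k\|$.

Case (ii): $L_2$ with $0<\tau<\infty$. The derivative of $\sqrt{2\theta(s)}$ tends to $\pm\sqrt\tau$ as $s\to\pm\infty$. Therefore
$$\theta(s)\sim\tau s^2/2,\qquad\theta'(s)\sim\tau s\qquad(|s|\to\infty).\tag{14}$$
Fix $\eta\in(0,1]$. By (14) and (10), there is a constant $C$ such that
$$\|\nabla\Theta(y)-\tau y\|\le\eta\|y\|+C\quad(y\in\mathbb R^m),\qquad\|v^k\|\le(1+\eta)\|w^k\|+Ce_k.$$
Since $|1-\tau|+\tau=2\bar\tau-1$, (7) gives
$$\|w^{k+1}\|\le\big(2\bar\tau-1+(\tau+3)\eta\big)\|w^k\|+Ce_k.$$
Also $c_k\|d^k\|\le\|w^{k+1}\|+\|w^k\|$. The claim follows with $P_k=\|w^k\|$ and $\eta$ small.

Case (iii): $L_2$ with $\tau=0$. Given $\eta\in(0,1]$, choose $R>0$ such that $\|\nabla\Theta(y)\|\le\eta\sqrt{\Theta(y)+R}$ for all $y$. Then $\sqrt{\Theta+R}$ is Lipschitz with constant at most one. With $P_k=\sqrt{\Theta(w^k)+R}$, we obtain from (7) and (10)
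$$P_{k+1}\le P_k+c_k\|d^k\|,\qquad c_k\|d^k\|\le2\eta P_k+e_k.$$
Taking $\eta$ small proves the claim.

If $\tau\le1$, we obtain (13) for any $\gamma>1$ by taking first $J$ large and then $A$ close to one. If $\tau<\infty$, we take $J=1$, $A=2\bar\tau$ and $\gamma_0=K^2$.

Lemma 2 now gives $P_k=O(\sqrt{c_k})$. It follows that $V(x^k)\to0$, by (9) and (12) for $L_1$ and by Lemma 1 for $L_2$. Hence $\Delta_k\to0$, and Lemma 2 gives $P_k=o(\sqrt{c_k})$. For $L_1$ we have $r(c)\le\sqrt{2\bar\tau/c}$, so $\|w^k\|r(c_k)\to0$. For $L_2$ we have $\Theta(w^k)/c_k\to0$. By Lemma 1 the run converges.

We turn to part 3. Take $f=0$, $h(x)=x$ and $\epsilon_k=0$.

Case (i): $L_1$. Here $\tau=\sup_{s>0}s^2/(2\psi(s))$, so some $s>0$ satisfies $\psi(s)<s^2/(1+\gamma)$. Let $X=\{-s,0,s\}$ and $w^0=c_0s/(1+\gamma)$. By induction,
$$x^k=(-1)^ks,\qquad w^k=\frac{(-1)^kc_ks}{1+\gamma},\qquad c_{k+1}=\gamma c_k.$$
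Indeed, $(-1)^ks$ is the only point of $X$ at which $L_1(\cdot,w^k,c_k)$ is negative, and (8) always fails. Both limit points are infeasible.

Case (ii): $L_2$ with $\tau<\infty$. Put $\bar y=\tau/(1+\gamma)>1/2$. Choose $0<\eta<\bar y-1/2$, and then $0<\eta'\le(\gamma-1)\eta$ such that $\tau-\eta'>\delta(\tau+\eta')$. Let $X=\{-s,0,s\}$ and $y_k=w^k/(c_ks)$.

By (14), $\theta(zy)/z^2\to\tau y^2/2$ and $\theta'(zy)/z\to\tau y$ as $z\to\infty$, uniformly for bounded $y$. Apply this with $z=c_ks\ge t_0s$. If $s$ is large enough, then $\big||y_k|-\bar y\big|\le\eta$ implies
$$x^k=-s\operatorname{sign}y_k,\qquad|d^k/s+\tau\operatorname{sign}y_k|\le\eta'.$$
Start from $y_0=\bar y$. As long as these estimates hold, (8) fails and $y_{k+1}=(y_k+d^k/s)/\gamma$. Since $\tau-\bar y=\gamma\bar y$, we get $\big||y_{k+1}|-\bar y\big|\le(\eta+\eta')/\gamma\le\eta$. Thus $|x^k|=s$ for all $k$.

Case (iii): $L_2$ with $\tau=\infty$. Now $\sqrt{\theta(s)}/|s|\to\infty$, and hence $\theta'(s)/s\ge\theta(s)/s^2\to\infty$. With $X=\mathbb R$ we have
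$$x^k=-w^k/c_k,\qquad w^{k+1}=w^k-\theta'(w^k).\tag{15}$$
If $|w^0|$ is large, then $|w^{k+1}|\ge2\gamma|w^k|$ for all $k$. Since $c_{k+1}\le\gamma c_k$, we get $V(x^k)=|x^k|\to\infty$. □

*Remark 1* For $L_1$, part 2 assumes only (A3′). Under this hypothesis, [10, Theorems 4 and 5] either skip multiplier updates or let the growth factor depend on the multipliers. A fixed large factor makes both devices unnecessary.

## 5 Augmented Lagrangian method with general penalty updating

In this section the levels are arbitrary. Whenever $r$ is defined, put
$$r_n=r(t_n),\qquad S_n=\sum_{i<n}t_i,\qquad\Lambda_n=r_{n-1}\,r_n\,S_n\quad(n\ge1),\qquad\Lambda_0=0.$$
We first show that boundedness of $\{\Lambda_n\}$ is sufficient for two families of Lagrangians.

**Theorem 2** *Consider $L_1$ with $\tau<1$, or $L_2$ of power $p\in(1,2]$. If $\{\Lambda_n\}$ is bounded, the levels are admissible under either rule.*

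*Proof* By Lemma 1 we may assume that $c_k\to\infty$. In both cases $t_nr_n^2$ is bounded. Summation by parts gives
$$\sum_{i<n}t_ir_i=\frac{\Lambda_n}{r_n}+\sum_{i=1}^{n-1}\Lambda_i\Big(\frac1{r_i}-\frac1{r_{i-1}}\Big)\le\frac{2\sup_i\Lambda_i}{r_n}.$$
Since also $r_n^2S_n\le\Lambda_n$, we have
$$r_n\sum_{i\le n}t_ir_i\le C,\qquad r_n^2S_{n+1}\le C.\tag{16}$$

For $L_2$ of power $2$, (16) says that $S_{n+1}\le Mt_n$ for some $M>1$. Then $S_n\le(1-1/M)S_{n+1}$, and $t_i\le S_{i+1}\le M(1-1/M)^{n-i}t_n$ for $i\le n$. This is (11), and Theorem 1 applies.

In the remaining cases, call $k$ *expanding* if $\|w^{k+1}\|>\|w^k\|$. We claim that every expanding $k$ satisfies
$$\|w^{k+1}\|^2-\|w^k\|^2\le C(1+c_k\Delta_k),\qquad\|d^k\|\le Cr(c_k).\tag{17}$$

For $L_1$, (4), (7) and (9) give
$$\|w^{k+1}\|^2-\|w^k\|^2\le2c_k\big(\Delta_k-(1-\tau)c_k\sigma(u^k)\big).$$
If $k$ is expanding, then $c_k\sigma(u^k)\le D/(1-\tau)$, and (17) follows from (5).

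For $L_2$ of power $p<2$, put $q=p/(p-1)>2$ and $\Theta^*(y)=\sum_i|y_i|^q/q$. Then $\Theta^*(\nabla\Theta(y))=(p-1)\Theta(y)$ and $\nabla\Theta^*(\nabla\Theta(y))=y$. Integrating the elementary inequality $(|a|^{q-2}a-|b|^{q-2}b)(a-b)\ge2^{2-q}|a-b|^q$ gives $\kappa>0$ such that
$$\Theta^*(y+z)\ge\Theta^*(y)+\nabla\Theta^*(y)^Tz+\kappa\|z\|^q\qquad(y,z\in\mathbb R^m).$$
Take $y=\nabla\Theta(w^k)$ and $z=c_kd^k$. By (10), $(w^k)^Tz\le c_k\Delta_k-\kappa\|z\|^q$. Since $\|z\|^2\le C+\kappa\|z\|^q$, we obtain
$$\|w^{k+1}\|^2-\|w^k\|^2\le2c_k\Delta_k+C-\kappa\|c_kd^k\|^q.$$
If $k$ is expanding, then $\|d^k\|\le Cc_k^{1/q-1}=Cr(c_k)$. This proves (17).

Now list as $k_0<k_1<\cdots$ the expanding indices of stage $n$, omitting the last index of the stage. By (8) and (17),
$$\|d^{k_i}\|\le C\delta^ir_n.$$
The last index also satisfies (17) if it is expanding. So the increases of $\|w^k\|$ during stage $n$ total at most $Ct_nr_n$. By (16), $\|w^k\|r(c_k)$ is bounded.

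It follows that $V(x^k)\to0$ along the expanding indices, by (9) and (17) for $L_1$ and by Lemma 1 for $L_2$. Hence
$$\eta_n:=1/t_n+\max\{\Delta_k\mid k\in I_n\text{ is expanding}\}\to0,$$
where an empty maximum is zero. For $k=k_i$ we also have
$$\|w^{k+1}\|^2-\|w^k\|^2\le2t_n\|w^k\|\|d^k\|+t_n^2\|d^k\|^2\le Ct_n\delta^i.$$
Together with (17), this bounds the total increase of $\|w^k\|^2$ during stage $n$ by
$$Ct_n\Big(\eta_n+\sum_{i\ge0}\min\{\eta_n,\delta^i\}\Big)=o(t_n).$$
Therefore $\max_{k\in I_n}\|w^k\|^2=o(S_{n+1})$. By (16), $\|w^k\|r(c_k)\to0$. For $L_2$ this means that $\Theta(w^k)/c_k\to0$. Lemma 1 completes the proof. □

The next theorem gives the converse for a larger family of Lagrangians. It also shows that the adaptive rule cannot be rescued when $c\,r(c)^2\to\infty$. This condition means $\psi(s)=o(s^2)$ as $s\to0$ for $L_1$, and $p>2$ for $L_2$.

**Theorem 3** *Let Assumption 2 hold, and consider $L_1$, or $L_2$ of any power $p>1$. Suppose that*

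- *(a) $\{\Lambda_n\}$ is unbounded and either rule is used, or*
- *(b) $c\,r(c)^2\to\infty$ and the adaptive rule is used.*

*Then there is a nondecreasing $h\in C^\infty(\mathbb R)$ such that the problem*
$$\min\{-x\mid h(x)=0,\ x\in[-2,1]\}\tag{18}$$
*has the unique solution $0$, but every run with $\epsilon_k=0$, from any initial multiplier of $h$, has a limit point in $[-2,-1]$.*

*Proof* We use the scalar version of $r$, which does not affect (a) or (b). For $L_1$, reverse the signs of $w$ and $d$. Then $L_j=-x+\Psi(h(x),w,c)$ and $d=T(h(x),w,c)$, where
$$\Psi(u,w,c)=wu+c\psi(u),\qquad T(u,w,c)=u$$
for $L_1$, and
$$\Psi(u,w,c)=\frac{\theta(w+cu)-\theta(w)}c,\qquad T(u,w,c)=\frac{\theta'(w+cu)-\theta'(w)}c$$
for $L_2$. In both cases $T$ is increasing in $u$ and vanishes at $u=0$, and $\Psi\ge0$ when $u,w\ge0$.

*Three scalar estimates.* There are constants $M\ge1$ and $C_0$, and a positive nonincreasing function $s(c)\to0$, with the following properties.

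- (N1) If $c$ is large and $w\ge M/r(c)$, then $\Psi(u,w,c)\le-4$ for some $u\in[-1,0]$.
- (N2) For each $\eta\in(0,1]$ there is $\kappa(\eta)>0$ such that
$$\Psi(\eta s(c),w,c')-\Psi(u,w,c')\le\eta,\qquad T(\eta s(c),w,c')\ge\kappa(\eta)r(c)$$
whenever $c'\le c$, $r(c')\le2r(c)$, $|w|\le M/r(c)$ and $0\le u\le\eta s(c)$.
- (N3) If $u\ge0$, $-1/2\le w\,r(c)\le M$ and $\Psi(u,w,c)\le1$, then $T(u,w,c)\le C_0r(c)$.

For $L_1$, take $M=5$, $s(c)=r(c)/6$, $\kappa(\eta)=\eta/6$ and $C_0=2$. Then (N1) holds with $u=-r(c)$. Property (N2) follows from $c\psi(u)\le u/r(c)$ on $[0,r(c)]$, and (N3) follows from (5).

For $L_2$, substitute $w=\omega/r(c)$, $u=\xi/(c\,r(c))$ and $c'=\beta c$, where $\beta\in[2^{-p},1]$. Homogeneity gives
$$\Psi(u,w,c')=\frac{\theta(\omega+\beta\xi)-\theta(\omega)}\beta,\qquad T(u,w,c')=r(c)\,\frac{\theta'(\omega+\beta\xi)-\theta'(\omega)}\beta.$$
Choose $M$ with $\theta'(M-1)\ge4$. Then (N1) holds with $\xi=-1$. Put $s(c)=1/(\theta'(M+1)\,c\,r(c))$. The first inequality in (N2) follows from the mean value theorem. The second follows by minimizing a positive continuous function over $|\omega|\le M$ and $\beta\in[2^{-p},1]$. In (N3) we have $\theta(\omega+\xi)\le\theta(M)+1$, which bounds $T/r(c)$.

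*Construction of $h$.* Put
$$W_n=\{i\le n\mid r_i\le2r_n\},\qquad\tilde\Lambda_n=r_nr_{n+1}\sum_{i\in W_n}t_i.$$
Let $l=\min W_n$. If $l\ge1$, then $r_n<r_{l-1}/2$ and $r_{n+1}\le r_l$. So in all cases
$$\Lambda_{n+1}=\tilde\Lambda_n+r_nr_{n+1}S_l\le\tilde\Lambda_n+\Lambda_l/2.$$
By induction, $\sup\Lambda_n\le2\sup\tilde\Lambda_n$. Note also that $\min W_n\to\infty$, since $r_n\to0$.

For $i\ge1$, put $\eta_i=4^{-i}$ and $\kappa_i=\kappa(\eta_i)$. We choose indices $l_1<l_2<\cdots$ so that the decreasing numbers $s_i=\eta_is(t_{l_i})$ satisfy $s_i\le4^{-i^2}$. In case (a), we also require
$$\kappa_i\tilde\Lambda_{l_i}\ge i.\tag{19}$$
In case (b), we may assume that $\{\Lambda_n\}$ is bounded. Then $r_{n+1}/r_n\le\Lambda_{n+1}/(t_nr_n^2)\to0$. So we can choose the indices in pairs such that, for every even $i$,
$$l_i=l_{i-1}+1,\qquad C_0r_{l_i}\le\delta\kappa_{i-1}r_{l_{i-1}},\qquad\kappa_it_{l_i}r_{l_i}^2\ge i.\tag{20}$$

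On $(-\infty,0]$, let $h$ be smooth and nondecreasing, with $h(-2)=-1$, $h<0$ on $(-\infty,-1)$ and $h=0$ on $[-1,0]$. Put $h=s_i$ on $[\eta_i,2\eta_i]$ and $h=s_1$ on $[\eta_1,\infty)$. On each gap $[2\eta_{i+1},\eta_i]$, interpolate by a rescaled copy of one smooth nondecreasing step function. The $j$th derivative there is $O(4^{ij-i^2})$, so $h$ is smooth at $0$ as well. The feasible set of (18) is $[-1,0]$, and its unique solution is $0$.

*Failure of every exact run.* Suppose that a run has no limit point in $[-2,-1]$. Then $x^k>-1$ for all $k$ from some index $\bar k$ on. For these $k$ we have $h(x^k)\ge0$, $d^k\ge0$ and $w^k\ge w^{\bar k}$. Moreover,
$$\max_{0\le u\le s_i}\big[\Psi(s_i,w^k,c_k)-\Psi(u,w^k,c_k)\big]\le\eta_i\quad\Longrightarrow\quad h(x^k)\ge s_i.\tag{21}$$
Indeed, the hypothesis of (21) makes $L_j$ strictly smaller at $2\eta_i$ than at any point of $[-1,\eta_i)$.

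If $\{c_k\}$ were bounded, Lemma 1 would give bounded multipliers and $h(x^k)\to0$. The functions $\Psi(\cdot,w^k,c_k)$ would then be uniformly Lipschitz on $[0,1]$. Since $s_i/\eta_i\to0$, (21) would apply to one fixed $i$ and all $k\ge\bar k$, a contradiction. Hence $c_k\to\infty$.

For all large $k$,
$$-1/2\le w^kr(c_k)<M.\tag{22}$$
The lower bound follows from $w^k\ge w^{\bar k}$. If the upper bound failed, (N1) would give a point of $[-2,-1]$ with $L_j\le-2$, whereas $L_j\ge-1$ at $x^k$. Now (N2), (21) and (22) show that, for all large $i$,
$$d^k\ge\kappa_ir_{l_i}\qquad\text{whenever }n_k\in W_{l_i}.\tag{23}$$

In case (a), let $k$ be the first index of stage $l_i+1$. Each stage in $W_{l_i}$ contains an iteration, so (19) and (23) give
$$w^kr(c_k)\ge w^{\bar k}r(c_k)+i.$$
This contradicts (22) for large $i$.

In case (b), let $i$ be large and even, and let $k$ be the first index of stage $l_i$. Comparison with $x=0$ gives $\Psi(h(x^k),w^k,c_k)\le1$. By (N3), (20) and (23),
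$$0\le d^k\le C_0r_{l_i}\le\delta d^{k-1}.$$
The adaptive rule therefore keeps $c_{k+1}=t_{l_i}$. Using (20) and (23) again, we get
$$w^{k+1}r(c_{k+1})\ge w^{\bar k}r_{l_i}+\kappa_it_{l_i}r_{l_i}^2\ge w^{\bar k}r_{l_i}+i.$$
This also contradicts (22). □

**Corollary 1** *Let Assumption 2 hold, and let either rule be used.*

1. *For $L_1$ with $\tau<1$, and for $L_2$ of power $p\in(1,2]$, the levels are admissible if and only if*
$$\sup_{n\ge1}\ r(t_{n-1})\,r(t_n)\,(t_0+\dots+t_{n-1})<\infty.$$
2. *For $L_1$ with $\sigma_i(z)=\|z\|^p+\|z\|^2$ and $1\le p<2$, and for $L_2$ of power $p\in(1,2)$, the levels $t_n=(n+1)^b$ with $b>0$ are admissible if and only if $b\ge p/(2-p)$.*

*Proof* Part 1 combines Theorems 2 and 3. In part 2, $r(c)$ has exact order $c^{-1/p}$ as $c\to\infty$. Thus $\Lambda_n$ has exact order $n^{b+1-2b/p}$. □

## 6 Prescribed penalty parameters

In this section we use the prescribed rule, so that $c_k=t_k$. In contrast with Theorem 3(b), admissible levels now always exist.

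**Proposition 1** *Every $L_1$ and every $L_2$ has admissible levels under the prescribed rule.*

*Proof* Put $t_0=1$, and suppose that $t_0,\dots,t_{k-1}$ have been chosen. Consider all runs with $\|w^0\|\le k$ and $\Delta_j\le k$ for $j<k$. By (7), (9), (10), (A3) and (B3), their multipliers $w^k$ lie in a bounded set that does not depend on the problem. Choose $t_k\ge t_{k-1}+1$ so that, on this set, $\|w\|r(t_k)\le1/k$ for $L_1$ or $\Theta(w)/t_k\le1/k$ for $L_2$. Any given run satisfies the two restrictions for all large $k$, so Lemma 1 applies. □

For powers $p>2$, the required growth can be described exactly.

**Theorem 4** *Let Assumption 2 hold, let $p>2$, and use the prescribed rule. Put*
$$\alpha_k=\big(c_{k-1}^{\,p-1}/c_k\big)^{1/p},\qquad\beta=1/(p-1).$$

1. *For $L_2$ of power $p$, the levels are admissible if and only if $\{\alpha_k\}$ is bounded and*
$$\sup_k\ \beta^k\log c_k=\infty.\tag{24}$$
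2. *For $L_1$ with $\psi(s)=|s|^p$, the levels are admissible if and only if $\{\alpha_k\}$ is bounded and*
$$\inf_{J\ge1}\ \limsup_{k\to\infty}\ \prod_{i=0}^{J-1}\alpha_{k-i}^{\,\beta^i}=0.\tag{25}$$

*In both cases, $c_k=\exp(b^k)$ with $b>1$ is admissible if and only if $b>p-1$.*

*Proof* In this proof, put $r_k=c_k^{-1/p}$, which equals $r(c_k)$ up to a constant factor. Since $\alpha_k=c_{k-1}r_{k-1}r_k\le\Lambda_k$, Theorem 3 shows that $\{\alpha_k\}$ must be bounded. We assume this from now on. Then
$$q_k:=r_{k+1}/r_k=\alpha_{k+1}r_k^{p-2}\to0.$$
With $a_k=\|w^k\|r_k$, (7) gives
$$a_{k+1}\le\alpha_{k+1}\big(r_k^{p-2}a_k+\|d^k\|/r_k\big).\tag{26}$$
By Lemma 1, the run converges if $a_k\to0$.

*Part 1, sufficiency.* By (3) and (10),
$$\|d^k\|/r_k\le C\big(a_k^{p-1}+\Delta_k^{1-1/p}\big).\tag{27}$$
Suppose that $\liminf a_k>0$. Then (26) and (27) give $a_{k+1}\le C\alpha_{k+1}a_k^{p-1}$ for large $k$. Since $\alpha_{k+1}=r_{k+1}/r_k^{p-1}$, this reads $\|w^{k+1}\|\le C\|w^k\|^{p-1}$. Hence $\log\|w^k\|\le C(p-1)^k$. As $c_k=(\|w^k\|/a_k)^p$, this contradicts (24). So $\liminf a_k=0$.

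Along the indices with $a_k\le1$, Lemma 1 gives $\Delta_k\to0$, and therefore $a_{k+1}\le Ca_k^{p-1}+o(1)$. Choose $\bar a\in(0,1]$ with $C\bar a^{p-2}\le1/2$. Then $a_k\le\bar a$ implies $a_{k+1}\le a_k/2+o(1)$. From a sufficiently late index with $a_k\le\bar a$, the sequence stays in $[0,\bar a]$ and tends to zero.

*Part 1, necessity.* Suppose that $\log c_k\le C(p-1)^k$, and consider the run (15). Put $R=2^{1/(p-2)}$. If $|w^k|\ge R$, then
$$|w^{k+1}|=|w^k|^{p-1}-|w^k|\ge R\,(|w^k|/R)^{p-1}.$$
Thus $|w^k|\ge R\,(|w^0|/R)^{(p-1)^k}$ whenever $|w^0|\ge R$. For large $|w^0|$ we obtain $|x^k|=|w^k|/c_k\to\infty$.

*Part 2, sufficiency.* The function $\sigma$ is at least a positive multiple of $\|\cdot\|^p$. So (9) gives
$$\|d^k\|/r_k\le C\big(a_k^\beta+\Delta_k^{1/p}\big).$$
Since $\beta<1$, (26) shows that $\{a_k\}$ is bounded. Hence $u^k\to0$, $\Delta_k\to0$ and
$$a_{k+1}\le C\alpha_{k+1}a_k^\beta+o(1).$$
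Iterating $J$ times and using the subadditivity of $t\mapsto t^\beta$, we get
$$\limsup_k a_k\le C'\limsup_k\prod_{i=0}^{J-1}\alpha_{k-i}^{\,\beta^i},\qquad C'=\max\{1,C\}^{1/(1-\beta)}\max\{1,\sup_ka_k\}.$$
The constant $C'$ does not depend on $J$, so (25) gives $a_k\to0$.

*Part 2, necessity.* Suppose that (25) fails. Then there are $\pi_0>0$ and indices $k_J\ge J$, with $k_J-J$ strictly increasing in $J$, such that
$$\prod_{i=0}^{J-1}\alpha_{k_J-i}^{\,\beta^i}\ge\pi_0.$$
Choose $\eta_k\to0$ with $\eta_k\ge\sqrt{q_k}$ for all $k$ and $\eta_{k_J-J}\ge1/J$ for all $J$. Starting from $w^0=0$, define scalars by
$$a_k=|w^k|r_k,\qquad\xi_k=\max\{(a_k/2)^\beta,\eta_k\},\qquad u^k=\pm\xi_kr_k,\qquad w^{k+1}=w^k-c_ku^k,$$
with the sign chosen so that $w^ku^k\ge0$. Then
$$a_{k+1}=\alpha_{k+1}\,|\xi_k-r_k^{p-2}a_k|.$$
As before, $\{a_k\}$ and $\{\xi_k\}$ are bounded. In particular $a_k\le C\xi_k$, so for large $k$
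$$a_{k+1}\ge\tfrac12\alpha_{k+1}\xi_k\ge\tfrac14\alpha_{k+1}\max\{a_k^\beta,\eta_k\}.$$
Applying this from $k_J-J$ to $k_J-1$ gives, for large $J$,
$$a_{k_J}\ge4^{-1/(1-\beta)}J^{-\beta^{J-1}}\pi_0.$$
Hence there is $\bar a>0$ such that $a_k\ge\bar a$ for infinitely many $k$.

Put $\bar y=(\bar a/2)^{p\beta}$. Let $y_k=\bar y$ if $a_k\ge\bar a$, and $y_k=0$ otherwise. Consider the problem
$$\min\{y\mid u=0,\ (u,y)\in X\},\qquad X=\{(u^k,y_k)\mid k\ge0\}\cup\{(0,0),(0,\bar y)\}.$$
The set $X$ is compact, and $(0,0)$ is the unique solution. The $k$th relaxation problem minimizes $y+\Psi_k(u)$ over $X$, where $\Psi_k(u)=-w^ku+c_k|u|^p$. For large $k$ we have the following estimates.

- The value $\Psi_k(u^k)=\xi_k^p-a_k\xi_k$ is at most $\eta_k^p$. If $a_k\ge\bar a$, it equals $-(a_k/2)^{p\beta}\le-\bar y$. Thus $y_k+\Psi_k(u^k)\le\eta_k^p$.
- For $j>k$, we have $|u^j|\le Cr_{k+1}$, and hence $\Psi_k(u^j)\ge-Cq_k$.
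- For $j<k$, we have $|u^j|\ge\sqrt{r_jr_{j+1}}\ge r_k/\sqrt{q_{k-1}}$. Since $\{a_k\}$ is bounded, $\Psi_k(u^j)\ge0$.

The two points of $X$ with $u=0$ have nonnegative values. So $x^k=(u^k,y_k)$ satisfies (6) with $\epsilon_k=\eta_k^p+Cq_k\to0$, after finitely many tolerances are enlarged. This run has the nonoptimal limit point $(0,\bar y)$.

Finally, let $c_k=\exp(b^k)$, so that $\log\alpha_k=b^{k-1}(p-1-b)/p$. If $b<p-1$, then $\{\alpha_k\}$ is unbounded. If $b=p-1$, then (24) and (25) fail. If $b>p-1$, then $\alpha_k\to0$ and both conditions hold. □

## 7 Concluding remarks

Under Assumptions 1 and 2, and whenever $\tau$ is defined, this one number decides whether the safeguard in the geometric method of [10] can be deleted for all, for some, or for no growth factors. For the Lagrangians in part 2 of Corollary 1, the geometric increase can also be replaced by a polynomial one. For powers $p>2$, the adaptive method with the test (8) needs some control of the multipliers whatever the penalty increases are.

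The results concern the update (7) and globally solved relaxation problems. For $1<\tau<\infty$, Theorem 1 does not decide the factors between $2\tau-1$ and $\gamma_0$. For Mangasarian Lagrangians without the limit in (4), only the existence result of Proposition 1 applies.

## References

1. Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L.: On augmented Lagrangian methods with general lower-level constraints. SIAM J. Optim. **18**, 1286–1309 (2007)
2. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
3. Birgin, E.G., De Marchi, A., Mehlitz, P.: Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697 (2026)
4. Birgin, E.G., Floudas, C.A., Martínez, J.M.: Global minimization using an augmented Lagrangian method with variable lower-level constraints. Math. Program. **125**, 139–162 (2010)
5. Conn, A.R., Gould, N.I.M., Toint, P.L.: A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds. SIAM J. Numer. Anal. **28**, 545–572 (1991)
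6. Dolgopolik, M.V.: A universal convergence theorem for primal-dual penalty and augmented Lagrangian methods. arXiv:2412.14269 (2024)
7. Grapiglia, G.N., Yuan, Y.: On the complexity of an augmented Lagrangian method for nonconvex optimization. arXiv:1906.05622 (2019)
8. Kanzow, C., Steck, D.: An example comparing the standard and safeguarded augmented Lagrangian methods. Oper. Res. Lett. **45**, 598–603 (2017)
9. Luo, H.Z., Sun, X.L., Li, D.: On the convergence of augmented Lagrangian methods for constrained global optimization. SIAM J. Optim. **18**, 1209–1230 (2007)
10. Luo, H.Z., Sun, X.L., Xu, Y.F., Wu, H.X.: On the convergence properties of modified augmented Lagrangian methods for mathematical programming with complementarity constraints. J. Glob. Optim. **46**, 217–232 (2010)
11. Luo, Z.Q., Pang, J.S., Ralph, D.: Mathematical Programs with Equilibrium Constraints. Cambridge University Press, Cambridge (1996)
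12. Mangasarian, O.L.: Unconstrained Lagrangians in nonlinear programming. SIAM J. Control **13**, 772–791 (1975)
13. Oikonomidis, K.A., Bodard, A., Laude, E., Patrinos, P.: Global convergence analysis of the power proximal point and augmented Lagrangian method. arXiv:2312.12205 (2023)
14. Rockafellar, R.T.: Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control **12**, 268–285 (1974)
15. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
16. Wang, C.Y., Li, D.: Unified theory of augmented Lagrangian methods for constrained global optimization. J. Glob. Optim. **44**, 433–458 (2009)
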